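# A Global Error Bound for Uniformly Stalled Subspaces of the Powell–Yuan Trust-Region Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The subspace Powell–Yuan algorithm of Grapiglia, Yuan and Yuan (J. Oper. Res. Soc. China 1:425–451, 2013) takes its steps in the span of past gradients, and discards any gradient that nearly lies in this span. We ask how much of the global problem is lost when the subspace stops growing. We call the subspace uniformly stalled with leak $\varepsilon$ if the recurrence that produced it stalls to accuracy $\varepsilon$ from every well-conditioned start in a surrounding ball. Suppose that this holds, that the gradients are Lipschitz continuous, and that $\varepsilon$ is small relative to a condition number $K$ of the recurrence. We prove that the objective and constraint values at any point of a ball of radius $\rho$, centered at the start and containing the iterates, are matched to within $81K^2\rho\varepsilon$ at a point of the affine search space within radius $3.5\rho$. The numbers of variables and constraints do not appear in this bound, and no convexity, symmetry or analyticity is assumed. An example shows that the loss can be of order $K\rho\varepsilon$. For polynomial data, a randomized test bounds the leak from a single run, at the price of a large constant.

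**Keywords** Constrained optimization · Subspace methods · Global optimization · Error bounds

**Mathematics Subject Classification (2020)** 90C30 · 90C26 · 65K05

## 1 Introduction

This paper concerns the problem

$$\text{minimize}\quad f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

$$\text{subject to}\quad h_i(x)=0,\quad i=1,\dots,m, \tag{1.2}$$

in which all functions have Lipschitz continuous gradients. We write $f_0=f$, $f_i=h_i$ and

$$F=(f_0,\dots,f_m)^T,\qquad c=(h_1,\dots,h_m)^T,\qquad A=(\nabla h_1,\dots,\nabla h_m). \tag{1.3}$$

Unmarked norms are Euclidean or spectral, and $\mathbb B(x,\rho)$ is a closed ball.

The trust-region algorithm of Powell and Yuan [12] obtains its trial steps from the Celis–Dennis–Tapia (CDT) subproblem [4]. Extending work of Wang and Yuan [14], Grapiglia, Yuan and Yuan [7] showed that, with suitable quasi-Newton updates, the $k$th step lies in the span $G_k$ of all gradients of $f_0,\dots,f_m$ at $x_1,\dots,x_k$. Their Algorithm 3.1 maintains an orthonormal basis $Z_k$ and solves the subproblem in $\operatorname{span}Z_k$. A newly computed gradient $p$ enlarges the span $W$ of the gradients kept so far only if

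$$\operatorname{dist}(p,W)>\gamma\|p\|, \tag{1.4}$$

where $\gamma\in[0,1)$ is a tolerance.

The method saves work while the subspace is small. In a long run this means that (1.4) fails again and again, so that the iterates are confined to an affine space of low dimension. It is natural to ask whether this space still contains a nearly global solution of (1.1)–(1.2), and how the answer depends on $\gamma$. The analysis in [7] addresses neither point: it concerns stationarity, and it assumes that the current gradients lie in $\operatorname{span}Z_k$ exactly.

Global reductions to a subspace are known under specific structure. If the objective varies only along a fixed subspace, sampled gradients recover a subspace that contains a global minimizer; see Cartis et al. [3], and Cosson et al. [5] for approximate low rank in local optimization. For eigenvalue and trust-region problems, randomized Krylov subspaces contain nearly global solutions [2, 9]. If the data are invariant under a compact group of isometries, the normal space to one orbit meets every orbit, as do the generalized sections of Gorodski, Olmos and Tojeiro [6]. For general objectives, Mudrik, Kaminer and Khargonekar [11] study the affine spaces reachable by first-order methods and whether these meet the critical set.

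We show that stalling itself can replace such structure, even when it is only approximate, provided that it is uniform in the starting point. Some uniformity is necessary, because a smooth well dug away from the search space changes nothing that one run can see. Our results are as follows.

- Suppose that the recurrence which generated the subspace stalls to accuracy $\varepsilon$ from all well-conditioned starts in $\mathbb B(x_1,4\rho)$, and that $\varepsilon$ is small relative to its condition number $K$. Then every value of $F$ on $\mathbb B(x_1,\rho)$ is attained in the search space up to $81K^2\rho\varepsilon$ (Theorem 3.1).
- This applies to a run of the algorithm in [7] that has kept as many gradients as (1.4) permits anywhere in a surrounding ball. For sufficiently small $\gamma$ the loss is linear in $\gamma$, and for $\gamma=0$ nothing is lost (Theorem 4.1).
- For polynomial data, one randomized run gives a bound on $\varepsilon$ that is valid with high probability (Theorem 4.2).
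- The linear order in $\varepsilon$ is optimal, and a factor of order at least $K$ is necessary (Theorem 5.1).

These statements concern what the subspace contains. They do not say that a local method finds its best point.

The proof moves the search space orthogonally to itself until it nearly passes through a prescribed point. This is a quantitative form of the nearest-point argument used for group orbits [6] and in Robertson's theory of transnormal manifolds [13]. Here no orbit or manifold is available, and errors accumulate along the path, so the argument by itself gives only $O(\varepsilon^{2/3})$. The linear bound comes from replacing the path by a much shorter one.

Section 2 studies how the subspace moves with the starting point, and Sect. 3 proves the error bound. Algorithms are treated in Sect. 4 and examples in Sect. 5. Section 6 lists what remains open.

## 2 Subspace Properties

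We first separate the recurrence that builds a subspace from its starting point.

**Definition 2.1** A *pattern* of length $r\geqslant1$ consists of indices $i_1,\dots,i_r\in\{0,\dots,m\}$ and real numbers $\omega_{jl}$, $1\leqslant l<j\leqslant r$. Its *replay* at $x\in\mathbb R^n$ is

$$u_j(x)=\sum_{l<j}\omega_{jl}\,p_l(x),\qquad p_j(x)=\nabla f_{i_j}\big(x+u_j(x)\big),\qquad j=1,\dots,r. \tag{2.1}$$

We put $P(x)=[p_1(x)\cdots p_r(x)]$. Its range is $S(x)$, its $r$th singular value is $\sigma(x)$, and $\Pi(x)$ is the orthogonal projector onto $S(x)$.

The gradients kept by Algorithm 3.1 of [7] are the replay at $x_1$ of some pattern, since each is evaluated at $x_1$ plus a combination of those kept earlier. For this pattern, $S(x_1)=\operatorname{span}Z_k$.

Fix a pattern, a point $x_1$, and numbers $L,\rho,\tau>0$ and $\varepsilon\geqslant0$. The well-conditioned starts form the closed set

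$$U=\big\{x\in\mathbb B(x_1,4\rho):\ \sigma(x)\geqslant\tau/2,\ \ \|u_j(x)\|\leqslant2\rho\text{ for all }j\big\}. \tag{2.2}$$

We make the following assumptions.

- **A1** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^n$.
- **A2** $\|u_j(x_1)\|\leqslant\rho$ for all $j$, and $\tau\leqslant\min\{\sigma(x_1),L\rho\}$.
- **A3** $\|(I-\Pi(x))\nabla f_i(x+d)\|\leqslant\varepsilon$ for all $i$, all $x\in U$ and all $d\in S(x)$ with $\|d\|\leqslant4\rho$.

When A3 holds, we say that $S(x_1)$ is *uniformly stalled with leak* $\varepsilon$. The *condition number* $K$ is defined by

$$\Omega=L\max_j\sum_{l<j}|\omega_{jl}|,\qquad \kappa=\sqrt r\,(1+\Omega+\dots+\Omega^{r-1}),\qquad K=\frac{\kappa L\rho}{\tau}\geqslant1. \tag{2.3}$$

*Remark 2.1* The set $U$ and assumption A3 involve $F$ only on $\mathbb B(x_1,8\rho)$. Functions with locally Lipschitz gradients are therefore covered after multiplication by a smooth cutoff, with $L$ taken for the modified functions.

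Replacing $f_i(x)$ by $f_i(\rho x)/(L\rho^2)$ and $\omega_{jl}$ by $L\omega_{jl}$ divides $\tau$ and $\varepsilon$ by $L\rho$ and preserves $\Omega$, $\kappa$ and $K$. **In the rest of this section, A1–A3 hold with $L=\rho=1$.** Thus $\tau\leqslant1$ and $K=\kappa/\tau$.

**Lemma 2.1** *Let $x\in\mathbb R^n$, $\tilde P=[\tilde p_1\cdots\tilde p_r]$ and $\tilde u_j=\sum_{l<j}\omega_{jl}\tilde p_l$. If $\|\tilde p_j-\nabla f_{i_j}(x+\tilde u_j)\|\leqslant\zeta$ for all $j$, then*

$$\|P(x)-\tilde P\|\leqslant\kappa\zeta,\qquad \|u_j(x)-\tilde u_j\|\leqslant\kappa\zeta. \tag{2.4}$$

*In particular, $P$, $\sigma$ and all $u_j$ are $\kappa$-Lipschitz.*

*Proof* Put $a_j=\|p_j(x)-\tilde p_j\|$. By A1 and (2.3),

$$a_j\leqslant\zeta+\|u_j(x)-\tilde u_j\|\leqslant\zeta+\Omega\max_{l<j}a_l,$$

where the empty maximum is zero. By induction, the right side is at most $\zeta(1+\dots+\Omega^{j-1})$. Bounding the spectral norm by the Frobenius norm gives (2.4). For the last assertion, take $\tilde P=P(x')$ and $\zeta=\|x-x'\|$. □

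**Lemma 2.2** *Let $x\in U$ and $z\in\mathbb R^n$.*

(i) *If $d=\Pi(x)(z-x)$ satisfies $\|d\|\leqslant4$ and $\|z-x-d\|\leqslant\eta$, then*

$$\|F(z)-F(x+d)\|_\infty\leqslant\varepsilon\eta+\tfrac12\eta^2.$$

(ii) *If $z\in U\cap(x+S(x))$ and $\|z-x\|\leqslant2$, then*

$$\|(I-\Pi(x))v\|\leqslant2K\varepsilon\|v\|\quad\text{for all }v\in S(z).$$

*Proof* Since $z-x-d$ is orthogonal to $S(x)$, part (i) follows from A1, A3 and Taylor's formula at $x+d$.

For (ii), put $a_j=\|(I-\Pi(x))p_j(z)\|$. The point $z+\Pi(x)u_j(z)$ lies in $x+S(x)$, within distance $4$ of $x$. Comparing $p_j(z)$ with the gradient of $f_{i_j}$ at this point gives

$$a_j\leqslant\varepsilon+\|(I-\Pi(x))u_j(z)\|\leqslant\varepsilon+\Omega\max_{l<j}a_l.$$

As in Lemma 2.1, $\|(I-\Pi(x))P(z)\|\leqslant\kappa\varepsilon$. Finally, $v=P(z)w$ with $\|w\|\leqslant2\|v\|/\tau$. □

The next lemma compares the restrictions of $F$ to the affine spaces $x+S(x)$ along a path. The matrix $T$ in its proof is Kato's transformation function [8, Chap. II, §4.2].

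**Lemma 2.3** *Let $x:[0,\ell]\to U$ be $1$-Lipschitz, and let $\beta=\int_0^\ell\|\Pi(x(t))\dot x(t)\|\,dt$. There are an orthogonal matrix $T$ with $TS(x(0))=S(x(\ell))$ and a vector $b\in S(x(0))$ with $\|b\|\leqslant\beta$ such that*

$$\big\|F\big(x(\ell)+T(d-b)\big)-F\big(x(0)+d\big)\big\|_\infty\leqslant9K\varepsilon\ell \tag{2.5}$$

*for all $d\in S(x(0))$ with $\|d\|\leqslant4-\beta$.*

*Proof* Along the path, $P$ is $\kappa$-Lipschitz and $\|P^+\|\leqslant2/\tau$, so $\Pi=PP^+$ is Lipschitz. All derivatives below exist almost everywhere. Differentiating $\Pi P=P$ shows that

$$R:=\dot\Pi\,\Pi=(I-\Pi)\dot PP^+ .$$

Hence $\|R\|\leqslant2K$, $\Pi R=0$ and $R\Pi=R$. Differentiating $\Pi^2=\Pi$ gives $\dot\Pi=R+R^T$.

Let $T(t)$ solve $\dot T=(R-R^T)T$ with $T(0)=I$. Then $T(t)$ is orthogonal, and

$$\frac{d}{dt}\big(T^T\Pi T\big)=T^T\big(\dot\Pi-R^T-R\big)T=0.$$

Thus $T(t)$ maps $S(x(0))$ onto $S(x(t))$. Define

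$$b(t)=\int_0^tT^T\Pi\dot x\,ds\in S(x(0)),\qquad d(t)=T(t)\big(d-b(t)\big)\in S(x(t)).$$

Then $\|b(t)\|\leqslant\beta$, $\|d(t)\|\leqslant4$ and

$$\frac{d}{dt}\big(x(t)+d(t)\big)=(I-\Pi)\dot x+R\,d(t).$$

This vector is orthogonal to $S(x(t))$ and has norm at most $1+8K\leqslant9K$. By A3, the derivative of $f_i(x(t)+d(t))$ is at most $9K\varepsilon$ in absolute value. Integration gives (2.5) with $T=T(\ell)$ and $b=b(\ell)$. □

We now steer the affine space toward a given point. The main concern is that the replay might lose rank on the way. It does not, because the restricted problem, which determines the replay, hardly changes.

**Lemma 2.4** *Let $z\in\mathbb B(x_1,2)$, and suppose that $0<2600K^3\varepsilon\leqslant\eta\leqslant1$. There are $\hat x\in U$ and an orthogonal matrix $T$ with $TS(x_1)=S(\hat x)$ such that*

$$\|z-\hat x\|\leqslant\|z-x_1\|,\qquad\|(I-\Pi(\hat x))(z-\hat x)\|\leqslant\eta, \tag{2.6}$$

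$$\sigma(\hat x)\geqslant\tfrac34\tau,\qquad\|u_j(\hat x)\|\leqslant\tfrac54\quad\text{for all }j, \tag{2.7}$$

$$\|F(\hat x+Td)-F(x_1+d)\|_\infty\leqslant\frac{18K\varepsilon}{\eta}\quad\text{for all }d\in S(x_1),\ \|d\|\leqslant4. \tag{2.8}$$

*Proof* Put $e(x)=(I-\Pi(x))(z-x)$. If $\|e(x_1)\|\leqslant\eta$, take $\hat x=x_1$ and $T=I$. Otherwise $x_1$ belongs to the open set

$$O=\big\{x:\ \sigma(x)>\tau/2,\ \ \|u_j(x)\|<2\text{ for all }j,\ \ \|e(x)\|>\eta\big\},$$

on which $e/\|e\|$ is locally Lipschitz. Let $x(t)$, $0\leqslant t<\ell$, be the maximal solution in $O$ of

$$\dot x=e(x)/\|e(x)\|,\qquad x(0)=x_1.$$

We have $\frac{d}{dt}\|z-x\|^2=-2\|e(x)\|<-2\eta$. Hence $\ell\leqslant2/\eta$, and the path stays in $\mathbb B(z,\|z-x_1\|)\subset\mathbb B(x_1,4)$. Having unit speed, it tends to a limit $\hat x$ as $t\to\ell$, and $\hat x\notin O$ by maximality. The path, including its endpoint, lies in $U$ and satisfies $\Pi\dot x=0$. Lemma 2.3 with $\beta=0$ now gives (2.8).

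To prove (2.7), put $\delta=18K\varepsilon/\eta$, so that $\varepsilon\leqslant\delta\leqslant1/(144K^2)$. Fix $j$, write $u=u_j(x_1)$, and consider on $S(x_1)$ the function

$$\phi(d)=f_{i_j}(\hat x+Td)-f_{i_j}(x_1+d).$$

Its gradient is $2$-Lipschitz, and $|\phi(d)|\leqslant\delta$ for $\|d\|\leqslant4$. For a unit vector $v\in S(x_1)$ and $s=\sqrt\delta$,

$$2s\,|\nabla\phi(u)^Tv|\leqslant|\phi(u+sv)-\phi(u-sv)|+2s^2\leqslant4\delta.$$

Therefore $\|\nabla\phi(u)\|\leqslant2\sqrt\delta$. Since

$$T\nabla\phi(u)=\Pi(\hat x)\nabla f_{i_j}(\hat x+Tu)-Tp_j(x_1),$$

assumption A3 yields

$$\|\nabla f_{i_j}(\hat x+Tu)-Tp_j(x_1)\|\leqslant\varepsilon+2\sqrt\delta\leqslant3\sqrt\delta\leqslant\frac1{4K}.$$

Apply Lemma 2.1 at $\hat x$ with $\tilde P=TP(x_1)$ and $\zeta=1/(4K)$. As $\kappa\zeta=\tau/4\leqslant1/4$, we obtain (2.7).

By (2.7), the only condition defining $O$ that can fail at $\hat x$ is $\|e(\hat x)\|>\eta$. This completes the proof of (2.6). □

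## 3 Global Error Bound

We return to general $L$ and $\rho$.

**Theorem 3.1** *Suppose that A1–A3 hold and that*

$$\varepsilon\leqslant10^{-6}K^{-4}L\rho. \tag{3.1}$$

*Let $y\in\mathbb B(x_1,\rho)$.*

(a) *There is $d\in S(x_1)$ with $\|d\|\leqslant\frac72\rho$ and*

$$\|F(x_1+d)-F(y)\|_\infty\leqslant81K^2\rho\,\varepsilon. \tag{3.2}$$

(b) *There is $d\in S(x_1)$ with $\|d\|\leqslant\|y-x_1\|$ and*

$$\|F(x_1+d)-F(y)\|_\infty\leqslant20L^{1/3}\rho^{4/3}(K\varepsilon)^{2/3}. \tag{3.3}$$

*Proof* By scaling, assume $L=\rho=1$. We may also assume $\varepsilon>0$. Indeed, if A3 holds with leak zero then it holds with every positive leak, and the conclusions pass to the limit by compactness.

We begin with (b). Let $\eta=(K\varepsilon)^{1/3}$. By (3.1), $\eta\leqslant10^{-2}/K$ and $2600K^3\varepsilon=2600K^2\eta^3\leqslant\eta$. Apply Lemma 2.4 with $z=y$, and set $d=T^T\Pi(\hat x)(y-\hat x)$. Then $\|d\|\leqslant\|y-x_1\|$. By (2.8) and Lemma 2.2(i), the error is at most

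$$18\eta^2+\varepsilon\eta+\tfrac12\eta^2\leqslant20\eta^2 .$$

For (a), we use a long path only to locate an affine space that passes very close to $y$. We then reach that space again by a short path.

*The long path.* Let $\eta=3K\sqrt\varepsilon$. By (3.1), $\eta\leqslant1$ and $2600K^3\varepsilon\leqslant2.6K\sqrt\varepsilon\leqslant\eta$. Lemma 2.4 with $z=y$ gives a point $x^a\in\mathbb B(x_1,2)$ that satisfies (2.6) and (2.7). Put $d^a=\Pi(x^a)(y-x^a)$. Then $\|d^a\|\leqslant1$, and Lemma 2.2(i) gives

$$\|F(y)-F(x^a+d^a)\|_\infty\leqslant\varepsilon+\tfrac92K^2\varepsilon. \tag{3.4}$$

*The short path.* Apply Lemma 2.4 again, now with $z=x^a$ and $\eta=1/(4K)$, which (3.1) permits. We obtain $x^b\in U$ and an orthogonal matrix $T$ with $TS(x_1)=S(x^b)$ such that

$$\|F(x^b+Td)-F(x_1+d)\|_\infty\leqslant72K^2\varepsilon\quad\text{for all }d\in S(x_1),\ \|d\|\leqslant4. \tag{3.5}$$

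Let $x^c=x^b+\Pi(x^b)(x^a-x^b)$. By (2.6), $\|x^c-x^b\|\leqslant2$ and $\|x^c-x^a\|\leqslant1/(4K)$.

*Closing the gap.* By (2.7) at $x^a$ and Lemma 2.1, we have $\sigma\geqslant\tau/2$ and $\|u_j\|\leqslant3/2$ on the segment from $x^a$ to $x^c$. This segment lies in $\mathbb B(x_1,9/4)$, and hence in $U$. Lemma 2.3, with $\beta\leqslant\ell\leqslant1/(4K)$, gives $d^c\in S(x^c)$ with $\|d^c\|\leqslant5/4$ and

$$\|F(x^a+d^a)-F(x^c+d^c)\|_\infty\leqslant\tfrac94\varepsilon. \tag{3.6}$$

Since $x^c\in x^b+S(x^b)$, Lemma 2.2(ii) shows that $x^c+d^c$ is within $\frac52K\varepsilon$ of $x^b+S(x^b)$. Put $d^b=\Pi(x^b)(x^c+d^c-x^b)$. Then $\|d^b\|\leqslant13/4$. By Lemma 2.2(i) and (3.1),

$$\|F(x^c+d^c)-F(x^b+d^b)\|_\infty\leqslant\tfrac52K\varepsilon^2+\tfrac{25}8K^2\varepsilon^2\leqslant\varepsilon. \tag{3.7}$$

Take $d=T^Td^b$ and add (3.4)–(3.7). The total is at most $(76.5K^2+4.25)\varepsilon\leqslant81K^2\varepsilon$. □

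If the constraint gradients are linearly independent, as is assumed in [7], exact feasibility can be restored without leaving the search space.

**Corollary 3.1** *Under the assumptions of Theorem 3.1, put $E=81K^2\rho\varepsilon$. Suppose that on $\mathbb B(x_1,4\rho)$ we have $\|\nabla f\|\leqslant M$ and the $m$th singular value of $A$ is at least $\nu>0$. Suppose also that $4\sqrt mE\leqslant\nu\rho$. Then, for each feasible $y\in\mathbb B(x_1,\rho)$, there is a feasible $\bar x\in x_1+S(x_1)$ with*

$$f(\bar x)\leqslant f(y)+\big(1+2\sqrt m\,M/\nu\big)E. \tag{3.8}$$

*In particular, this holds when $y$ is a global solution of (1.1)–(1.2) that lies in $\mathbb B(x_1,\rho)$.*

*Proof* Let $\bar A(x)=\Pi(x_1)A(x)$. On $(x_1+S(x_1))\cap\mathbb B(x_1,4\rho)$, assumption A3 gives $\|A-\bar A\|\leqslant\sqrt m\,\varepsilon\leqslant\nu/4$. The $m$th singular value of $\bar A$ is therefore at least $3\nu/4$ there.

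Let $x(0)=x_1+d$, with $d$ from Theorem 3.1(a), so that $\|c(x(0))\|\leqslant\sqrt mE$. In $x_1+S(x_1)$, solve

$$\dot x=-\bar A(x)\big(\bar A(x)^T\bar A(x)\big)^{-1}c(x(0)).$$

The speed is at most $4\sqrt mE/(3\nu)\leqslant\rho/3$, so the solution exists on $[0,1]$ and stays in the ball. Since $A^T\bar A=\bar A^T\bar A$, we have $c(x(t))=(1-t)c(x(0))$. Thus $\bar x=x(1)$ is feasible and satisfies (3.8). □

## 4 The Algorithms

We give two ways of obtaining A3. The first concerns Algorithm 3.1 of [7] as it stands.

For a set $D\subset\mathbb R^n$, consider all replays, of any pattern and at any start, whose evaluation points $x+u_j(x)$ lie in $D$ and in which every $p_j(x)$ passes (1.4) against the span of its predecessors. Let $r_\gamma(D)$ be the greatest length of such a replay.

**Theorem 4.1** *Suppose that A1 holds, that Algorithm 3.1 of [7] has generated $x_1,\dots,x_k\in\mathbb B(x_1,\rho)$, and that it has kept $r\geqslant1$ gradients, where*

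$$r\geqslant r_\gamma\big(\mathbb B(x_1,8\rho)\big). \tag{4.1}$$

*Define $K$ from the pattern of the run, with $\tau=\min\{\sigma(x_1),L\rho\}$, and let $M$ bound all $\|\nabla f_i\|$ on $\mathbb B(x_1,8\rho)$. If $\gamma M\leqslant10^{-6}K^{-4}L\rho$, then the conclusions of Theorem 3.1 hold with $S(x_1)=\operatorname{span}Z_k$ and $\varepsilon=\gamma M$.*

*Proof* The kept gradients are independent, so $\tau>0$ and A2 holds. It remains to check A3. Since $K\geqslant L\rho/\tau\geqslant1$, we have $\gamma M<\tau/2$.

Let $x\in U$. The distance of $p_j(x)$ from the span of its predecessors is at least $\sigma(x)>\gamma M$, so all $r$ vectors pass (1.4). For $d\in S(x)$ with $\|d\|\leqslant4\rho$, appending $\nabla f_i(x+d)$ gives a replay of length $r+1$ with evaluation points in $\mathbb B(x_1,8\rho)$. By (4.1), its last vector fails (1.4). This is A3 with $\varepsilon=\gamma M$. □

*Remark 4.1* For $\gamma=0$ the smallness condition is automatic. Under the remaining assumptions of Theorem 4.1, part (b) of Theorem 3.1 shows that, for $\Delta\leqslant\rho$, the problem

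$$\min f(x_1+d)\quad\text{s.t.}\quad\|c(x_1+d)\|\leqslant\xi,\quad\|d\|\leqslant\Delta$$

has a global solution in $G_k$ whenever it is feasible. The subspace property proved in [7] for the CDT model then holds for the nonlinear functions themselves.

Condition (4.1) cannot be checked from one run. For polynomial data, the following procedure bounds the leak a posteriori.

**Algorithm 4.1** (Randomized Stalling Test)

**Step 0** Given $x_0$, $\rho>0$, $\gamma\in[0,1)$, the constant $L$, and a bound $M>0$ for all $\|\nabla f_i\|$ on $\mathbb B(x_0,9\rho)$, set $\alpha=\min\{1/L,\rho/M\}$. Draw $x_1$ uniformly from $\mathbb B(x_0,\rho/2)$. Let $P$ be empty and $r:=0$.

**Step 1** Draw $\omega_{r+1}$ uniformly from $\{\omega\in\mathbb R^r:\|\omega\|_1\leqslant\alpha\}$, independently of earlier draws. Evaluate all gradients at $x_1+P\omega_{r+1}$ (at $x_1$ if $r=0$).

**Step 2** If none of them passes (1.4) against $\operatorname{span}P$, stop. Otherwise append to $P$ the first one that passes, set $r:=r+1$ and go to Step 1.

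The algorithm stops with some $r\leqslant n$. If $r\geqslant1$, its pattern satisfies A2 with $\tau=\min\{\sigma(x_1),L\rho\}$, because $\alpha M\leqslant\rho$. Moreover $\Omega\leqslant1$, so $K\leqslant r^{3/2}L\rho/\tau$.

We use the inequality of Brudnyi and Ganzburg [1]: if $V\subset\mathbb R^N$ is a convex body, $V'\subset V$ has positive measure, and $\Phi$ is a real polynomial of degree at most $k$, then

$$\sup_V|\Phi|\leqslant\Big(\frac{4N\operatorname{vol}V}{\operatorname{vol}V'}\Big)^k\sup_{V'}|\Phi|. \tag{4.2}$$

**Theorem 4.2** *Suppose that A1 holds and that each $f_i$ agrees on $\mathbb B(x_0,9\rho)$ with a polynomial of degree at most $q$, where $q\geqslant2$. Let $\delta\in(0,1)$. With probability at least $1-\delta$, if Algorithm 4.1 stops with $r\geqslant1$, then A3 holds with*

$$\varepsilon=\gamma M\sqrt{m+1}\,\Big(\frac{2M}{\tau}\Big)^r\Big(\frac{144\,n\sqrt r\,\rho\,(2m+2)^r}{\alpha\tau\delta}\Big)^{2q^{r+1}}. \tag{4.3}$$

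*In that case, if (3.1) holds, Theorem 3.1 applies to every $y\in\mathbb B(x_0,\rho/2)$.*

*Proof* Regard $\omega_2,\dots,\omega_{n+1}$ as drawn in advance. Fix $r\in\{1,\dots,n\}$ and indices $i_1,\dots,i_r$, and condition on $\omega_2,\dots,\omega_r$. This fixes a pattern. Using the polynomials in place of the $f_i$, define

$$\Phi(x,\omega)=\sum_{i=0}^m\det(Q_i^TQ_i),\qquad Q_i=\big[P(x)\ \ \nabla f_i(x+P(x)\omega)\big].$$

The $j$th column of $Q_i$ has degree at most $q^j$ in $(x,\omega)$. Hence $\Phi$ is a nonnegative polynomial of degree at most $2D$, where $D=2q^{r+1}$. Also,

$$\Phi(x,\omega)=\det\big(P(x)^TP(x)\big)\sum_{i=0}^m\big\|(I-\Pi(x))\nabla f_i(x+P(x)\omega)\big\|^2. \tag{4.4}$$

The pair $(x_1,\omega_{r+1})$ is uniform on $V=\mathbb B(x_0,\rho/2)\times\{\|\omega\|_1\leqslant\alpha\}$, which has dimension at most $2n$. Put $\delta_r=\delta/(2m+2)^r$. By (4.2), the inequality

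$$\sup_V\Phi\leqslant(8n/\delta_r)^{2D}\,\Phi(x_1,\omega_{r+1}) \tag{4.5}$$

fails with probability at most $\delta_r$. Summing over $r$ and the $(m+1)^r$ choices of indices, we see that with probability at least $1-\delta$ it holds for all of them. It then holds for the pattern that the algorithm selects.

At termination, (4.4) and Hadamard's inequality give

$$\Phi(x_1,\omega_{r+1})\leqslant(m+1)M^{2r}(\gamma M)^2. \tag{4.6}$$

Let $V_\lambda$ be the dilation of $V$ about its center by $\lambda=9\sqrt r\rho/(\alpha\tau)\geqslant9$. Chebyshev's bound on the growth of a polynomial, applied on lines through the center, gives

$$\sup_{V_\lambda}\Phi\leqslant(2\lambda)^{2D}\sup_V\Phi. \tag{4.7}$$

Now let $x\in U$ and $d=P(x)\omega$ with $\|d\|\leqslant4\rho$. All evaluation points involved lie in $\mathbb B(x_0,9\rho)$, where the $f_i$ agree with the polynomials. Since $\|\omega\|_1\leqslant8\sqrt r\rho/\tau$ and $\|x-x_0\|\leqslant9\rho/2$, we have $(x,\omega)\in V_\lambda$. Finally, $\det(P(x)^TP(x))\geqslant(\tau/2)^{2r}$. Combining (4.4)–(4.7) proves A3 with (4.3). □

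*Remark 4.2* Every quantity in (4.3) is known at termination. The bound is linear in $\gamma$, and polynomial in $n$ when the other quantities are fixed, but it is far too large for practical use.

## 5 Examples

If every point lies in an affine space of dimension at most $r$ to which all $\nabla f_i$ are tangent, then $r_0(\mathbb R^n)\leqslant r$. This covers functions of $r$ linear forms. It also covers problems whose gradients span all of $\mathbb R^n$, as in the next two examples, where $\Psi$ is any smooth map.

*Example 5.1* Let $X\in\mathbb R^{N\times p}$ be the variable, let $C\in\mathbb R^{N\times q}$, and let $F(X)=\Psi(X^TX,C^TX)$. All gradients are tangent to the space of matrices $XY_1+CY_2$. Thus $r_0\leqslant p(p+q)$ for every $N$.

*Example 5.2* Split $x$ into blocks $x^{(1)},\dots,x^{(r)}$, let $C_1,\dots,C_r$ be convex bodies of constant width, and put

$$F(x)=\Psi\big(\operatorname{dist}^2(x^{(1)},C_1),\dots,\operatorname{dist}^2(x^{(r)},C_r)\big).$$

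A normal line of $C_j$ is normal at both of its boundary points, so the gradient of $\operatorname{dist}^2(\cdot,C_j)$ is tangent to it. Each point outside $C_j$ lies on such a line, and on $C_j$ the gradient vanishes. Taking products gives $r_0\leqslant r$, although the bodies need not have any symmetry.

*Remark 5.1* Uniform stalling survives perturbation. Let A1 and A2 hold with $L=\rho=1$. Suppose that the gradients of $F$ are everywhere within $\zeta\leqslant1/(4K)$ of those of a map $F^0$ with $r_0(\mathbb R^n)\leqslant r$, and that the gradients of $F^0$ are bounded by $M$ on $\mathbb B(x_1,10)$. Then A3 holds with $\varepsilon=(9+4M)K\zeta$.

Indeed, let $x\in U$ and $d=P(x)w$ with $\|d\|\leqslant4$. By Lemma 2.1, the replay $P^0$ of $F^0$ at $x$ satisfies $\|P(x)-P^0\|\leqslant\kappa\zeta$. Hence its $r$th singular value is at least $\tau/4$, and $\|d-P^0w\|\leqslant8K\zeta\leqslant2$. Since $r_0\leqslant r$, we can write $\nabla f_i^0(x+P^0w)=P^0w'$ with $\|w'\|\leqslant4M/\tau$. It follows that

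$$\|\nabla f_i(x+d)-P(x)w'\|\leqslant8K\zeta+\zeta+4MK\zeta.$$

One might expect a leak $\varepsilon$ over a distance $\rho$ to cost only $O(\rho\varepsilon)$. The next result shows that the conditioning must enter. It uses a curve that is much longer than its chord although it meets each of its normal hyperplanes only once. Related curves occur in the study of lengths of descent paths [10].

**Theorem 5.1** *There is an absolute constant $L\geqslant1$ with the following property. For each integer $N\geqslant2$ and all sufficiently small $\varepsilon>0$, there is a $C^\infty$ problem with $n=2N-1$ and $m=r=1$ that satisfies A1–A3 with $\rho=2\pi$ and $K=16\pi L\sqrt N$. In this problem $f=0$ on $x_1+S(x_1)$, while some feasible $y\in\mathbb B(x_1,\rho)$ has*

$$f(y)=-\frac{K\rho\,\varepsilon}{32\pi^2L}. \tag{5.1}$$

*Proof* Identify $\mathbb R^n$ with $\mathbb R\times\mathbb C^{N-1}$, put $a=\sqrt N$, and define

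$$\Gamma(s)=\Big(\frac sa,\ \Big(\frac{\sqrt{2(1-j/N)}}{j}\,e^{\mathrm ijs/a}\Big)_{j=1}^{N-1}\Big).$$

Then $\|\dot\Gamma\|=1$, $\|\ddot\Gamma\|\leqslant a$ and $\Gamma(s+2\pi a)=\Gamma(s)+2\pi e_1$. The product

$$\dot\Gamma(s)^T\dot\Gamma(s')=\frac1N\Big(1+2\sum_{j=1}^{N-1}\Big(1-\frac jN\Big)\cos\frac{j(s-s')}{a}\Big)$$

is a multiple of the Fejér kernel, so it is nonnegative. It also equals $1-\frac12\|\dot\Gamma(s)-\dot\Gamma(s')\|^2$, so it is at least $1/2$ when $|s-s'|\leqslant1/a$. Integration gives

$$\big|\dot\Gamma(s')^T(\Gamma(s)-\Gamma(s'))\big|\geqslant\tfrac12\min\{|s-s'|,1/a\}. \tag{5.2}$$

Let $\theta=1/(8a)$, let $\mathcal T$ be the open $\theta$-neighborhood of the curve, and let $H(s')=\Gamma(s')+\dot\Gamma(s')^\perp$. Suppose that $x\in\mathcal T\cap H(s')$ has nearest point $\Gamma(s)$ on the curve. Then the left side of (5.2) equals

$$\big|(\dot\Gamma(s')-\dot\Gamma(s))^T(\Gamma(s)-x)\big|\leqslant\theta\min\{a|s-s'|,2\}\leqslant\tfrac14\min\{|s-s'|,1/a\},$$

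which forces $s=s'$. Thus each $x\in\mathcal T$ lies in $H(s)$ for exactly one value $s=s(x)$. Put $w(x)=x-\Gamma(s(x))$. By the implicit function theorem, $s$ is smooth and

$$\nabla s=\frac{\dot\Gamma}{1-\ddot\Gamma^Tw},\qquad\|\nabla s\|\leqslant2,\qquad\nabla\|w\|^2=2w,\qquad\|w'\|\leqslant3.$$

Fix a smooth nonincreasing $\varphi:\mathbb R\to[0,1]$ that vanishes on $[1/2,\infty)$, with $\varphi(1/4)=1/2$ and $\varphi'(1/4)=-1$. Let $\chi=\varphi(\|w\|^2/\theta^2)$ on $\mathcal T$, and define

$$h_1=\theta^2\big(\chi-\tfrac12\big),\qquad f=-2a\varepsilon\,\chi\,\sin\frac{s}{4a},$$

with $\chi=f=0$ outside $\mathcal T$. On $\mathcal T$ we have $\nabla h_1=2\varphi'w$, so the Hessian of $h_1$ is bounded by an absolute constant $L\geqslant1$. The function $f/\varepsilon$ is periodic along $e_1$, and its support is compact modulo the period. Its Hessian is therefore bounded, and A1 holds for small $\varepsilon$.

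Take the pattern $p_1=\nabla h_1$, and choose $x_1\in H(0)$ at distance $\theta/2$ from $\Gamma(0)$. Then $h_1(x_1)=0$ and $\|\nabla h_1(x_1)\|=\theta$. Hence A2 holds with $\tau=\theta$ and $\rho=2\pi$, and $K=16\pi La$.

For $x\in U$, the line $x+S(x)$ passes through $\Gamma(s(x))$ and lies in $H(s(x))$. At its points in $\mathcal T$, the function $s$ is constant and $w$ is parallel to the line. There $\nabla h_1$ is parallel to the line, and $\nabla f$ differs from a parallel vector by at most $\frac\varepsilon2\|\nabla s\|\leqslant\varepsilon$. At its other points both gradients vanish. This proves A3, and it also shows that $f=0$ on $x_1+S(x_1)$.

Finally, $y=x_1+2\pi e_1$ has $s(y)=2\pi a$ and $\chi(y)=1/2$. It is feasible, and $f(y)=-a\varepsilon$, which is (5.1). □

## 6 Conclusion and Future Research

For problems with Lipschitz gradients, a subspace that stalls uniformly, with a leak that is small relative to its conditioning, reproduces the objective and constraint values of a surrounding ball up to an error linear in the leak. This bounds the global cost of the tolerance in the subspace Powell–Yuan algorithm, for small tolerances and runs that reach the largest admissible dimension.

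Three questions are not settled here. The worst-case factor multiplying $\rho\varepsilon$ lies between the orders $K$ and $K^2$. We do not know whether the linear bound holds without enlarging the ball; for the original radius we have only the exponent $2/3$. Finally, the test of Sect. 4 needs much smaller constants before it can be used in computation.
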